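# Optimal Hierarchical Partitions for Every First-Order Smoothness Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hierarchical Partitioning Forecaster (HPF) competes with piecewise linear forecasters whose pieces come from a given hierarchical partition. We study how to choose this partition and what the best choice achieves. Call a class of competitors *first-order* if it is defined by a monotone convex constraint on how much a competitor varies between pairs of locations. Equivalently, its members are Lipschitz for some unknown metric from a convex family.

For every such class and every design (the number of visits to each location) we construct a random hierarchical partition on which local online learning attains the minimax regret up to logarithmic factors. This holds for individual sequences, and a round takes polylogarithmic time. The minimax regret is given by an explicit packing number, and not knowing the metric costs only logarithmic factors. Conversely, for any symmetric convex class, the best guarantee of this kind is the minimax regret of its first-order hull.

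If the design is unknown, we show that in general no forecaster can match these bounds. For Sobolev classes on an arbitrary weighted graph, however, one forecaster matches them for all designs, exponents and radii at once.

## 1 Introduction

**Background.** Mattern [17] introduced HPFs to combine an expressive model, cheap local updates and regret guarantees for individual sequences. As in Context Tree Weighting [24], the feature space is split recursively. Each segment mixes its own forecast with that of the segment below. The regret is $O(k\log T)$ against any Constant Partitioning Forecaster (CPF) whose $k$ pieces are segments of the hierarchy.

The value of this guarantee depends on the hierarchy. Three choices are proposed in [17]: quad-trees, random half-spaces and cover trees. None is analysed against competitors that do not align with it. This leaves two questions. For which classes of competitors can hierarchical partitioning be optimal? How do we find the right hierarchy?

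Known answers start from a given geometry. Chaining along a tree is optimal for Lipschitz and Hölder classes [10, 4], and it can adapt to local smoothness [12, 14] and to Besov classes on a cube [15]. Random Mondrian partitions are optimal for Lipschitz regression on a cube [18]. Bounded variation is understood on paths [3] and, under stochastic noise, on lattices [22, 6]. A general graph can be reduced to a path [19], which is optimal for trees of bounded degree but not for grids. For abstract classes, offset Rademacher complexities describe the minimax regret [21], but they must be evaluated class by class and do not by themselves give a fast forecaster.

We treat all first-order classes at once, with no assumption on dimension, volume growth or covering numbers.

**Outline and Contribution.** Section 2 fixes notation. We then make three contributions.

First, in Section 3, we give an HPF that competes with every assignment of linear forecasters to locations. A segment with $k$ visits, at which the competitor jumps by $\delta$, costs about $\min\{1,\delta\sqrt k\}$. Combining pruning with local chaining follows [14, 15]. We replace the grid search over root values in [15] by a second-order learner, so a round takes polylogarithmic time.

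Second, in Section 4, we prove the main result. For every first-order class and design, a suitable random hierarchy makes this HPF minimax optimal up to logarithmic factors (Theorem 2). We also prove a converse (Theorem 3). The construction uses ball growing from network decomposition [2, 16]. It also uses a game between a player who picks trees and a player who picks metrics, an idea from oblivious routing [20, 1, 8]. Routing has earlier been applied to predicting binary labels on graphs [9].

Third, in Section 5, we consider unknown designs. In general they cost a polynomial factor (Theorem 4). For Sobolev classes on any weighted graph they cost only logarithmic factors (Theorem 5).

Section 6 discusses limitations.

## 2 Basic Notation and Definitions

**General Notation.** Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^n$ and $(z)_+:=\max\{z,0\}$. Let $V$ be a set of $N\ge2$ *locations*, let $T$ be the known horizon and set $L:=\lceil\log_2(2NT)\rceil$. The $O$-notation hides absolute constants only.

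**Sequential Forecasting.** In round $t$ we see a location $v_t\in V$ and features $x_t\in\mathbb B$. We forecast $y_t\in[-1,1]$ and suffer loss $\ell_t(y_t)$. Each $\ell_t$ is differentiable, satisfies $|\ell_t'|\le1$ and is $\eta$-exp-concave (that is, $e^{-\eta\ell_t}$ is concave), where $0<\eta\le\frac12$. A competitor is a *field* $w:V\to\mathbb B$, and

$$\mathrm{Reg}(w):=\sum_{t\le T}\big(\ell_t(y_t)-\ell_t(w(v_t)^{\mathsf T}x_t)\big).$$

The linear CPFs of [17] correspond to piecewise constant fields. Sequences are arbitrary, but fixed before the forecaster makes any random choice.

The *design* is $\mu(v):=|\{t:v_t=v\}|$. We write $\mu(S):=\sum_{v\in S}\mu(v)$ and $\|\psi\|_\mu^2:=\sum_v\mu(v)\psi(v)^2$. For forecasts on a fixed pixel grid, as in [17], the design is known in advance.

We use three standard facts.

- *Curvature.* Let $\beta:=\eta/4$ and $z:=\ell_t'(y)(y-y')$. Exp-concavity and $\log(1+u)\le u-u^2/4$ for $-1<u\le1$ give
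$$\ell_t(y)-\ell_t(y')\le\eta^{-1}\log(1+\eta z)\le z-\beta z^2.\tag{1}$$
- *Exponential weights* [5, Section 3.3]. For $\alpha$-exp-concave losses, the weighted average forecaster with rate $\alpha$ has regret at most $\alpha^{-1}\log(1/\pi)$ against an expert of prior weight $\pi$.
- *FTAL* [11, Theorem 6]. For $\alpha$-exp-concave losses on $\mathbb B$ with gradients of norm at most $G$, this deterministic learner has regret at most $64n(1/\alpha+2G)(1+\log T)$ against every point of $\mathbb B$.

**Hierarchies and their Cost.**

**Definition 1.** A *hierarchy* $\mathcal H$ is a rooted tree whose nodes (*segments*) are labelled by subsets of $V$. The root is $V$, the children of a segment partition it, and the leaves are singletons. We allow a segment to have just one child. The parent of $S$ is $S^+$. The *cost* of a field $w$ is

$$c(\mathcal H,w):=\min_\theta\sum_{S\ne\text{root}}\min\big\{1,\|\theta_S-\theta_{S^+}\|\sqrt{\mu(S)}\big\},$$

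where $\theta$ assigns a value in $\mathbb B$ to each segment and agrees with $w$ at the leaves.

A hierarchy is *anchored* if every segment has an anchor $u_S\in V$, with each leaf anchored at its own element. For a pseudometric $\rho$ we then set

$$\hat c(\mathcal H,\rho):=\sum_{S\ne\text{root}}\min\big\{1,\rho(u_S,u_{S^+})\sqrt{\mu(S)}\big\}.$$

Let $\rho_w(u,v):=\|w(u)-w(v)\|$. The choice $\theta_S=w(u_S)$ shows

$$\rho_w\le\rho\quad\Longrightarrow\quad c(\mathcal H,w)\le\hat c(\mathcal H,\rho).\tag{2}$$

**First-Order Classes.**

**Definition 2.** A *metric family* $\mathcal M$ is a non-empty compact convex set of pseudometrics on $V$ with values in $[0,2]$. Its *first-order class* is

$$\mathcal F(\mathcal M):=\{w:\rho_w\le\rho\text{ for some }\rho\in\mathcal M\}.$$

If $\Psi$ is continuous, convex and non-decreasing in each entry, then $\{w:\Psi(\rho_w)\le C\}$ is a first-order class, unless it is empty. This covers:

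- Lipschitz classes, and Hölder classes of exponent at most one, in any metric space;
- total variation, Laplacian energy and all $\ell_p$ or Orlicz energies on a weighted graph;
- hypergraph energies such as $\sum_e\max_{u,v\in e}\rho(u,v)^p$ for $p\ge1$;
- averaged local slopes $\sum_u\max_{v\ne u}\rho(u,v)/d(u,v)$;
- any intersection of these constraints.

Another example is the class of fields that are Lipschitz for an unknown Mahalanobis metric of bounded trace. It is first-order because $\sqrt{z^{\mathsf T}Az}$ is concave in $A$.

**Definition 3.** The *packing number* $\Pi(\rho,\mu)$ is the supremum of $\sum_i\min\{1,\|\psi_i\|_\mu\}$ over all families of functions $\psi_i:V\to[0,1]$ that have disjoint supports and are 1-Lipschitz for $\rho$. We set $\Pi(\mathcal M,\mu):=\sup_{\rho\in\mathcal M}\Pi(\rho,\mu)$.

The constant function $1$ shows $\Pi\ge1$.

Our benchmark $R^*(\mathcal M,v_{1:T})$ is the minimax expected regret against $\mathcal F(\mathcal M)$ for forecasters that know $v_{1:T}$ in advance. It refers to the scalar problem $n=1$, $x_t=1$, with losses $\frac14(y-o_t)^2$ and outcomes $o_t\in[-1,1]$. These losses satisfy our assumptions with $\eta=\frac12$. The scalar problem embeds in the problem for every $n$.

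## 3 Learning Chained HPFs

### 3.1 The Algorithm

**Overview.** We keep the local mixing of [17] and strengthen the forecaster at each segment $S$. It has a base vector, learned by FTAL, and a small correction for each proper descendant of $S$. Different segments share no parameters or gradients.

We first make a hierarchy of depth $J$ binary. By Kraft's inequality we can insert auxiliary segments so that each child $S$ lies at most $1+\log_2(|S^+|/|S|)$ steps below its former parent. The new depth is at most $D:=J+\lceil\log_2N\rceil$. The cost does not increase, since auxiliary segments can copy the value of their parent.

Corrections are learned coordinate-wise by the following learner, which we give in Appendix A.

**Lemma 1 (Correction Learner).** There are $K=O(\log 2T)$ and a deterministic learner with $O(\log2T)$ operations per step with the following property. It outputs $a_t\in\mathbb R$ and then sees $\gamma_t\in[-1,1]$. After $k\le T$ steps, for all $\delta\in\mathbb R$,

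$$\sum_{t\le k}\big(\gamma_t(a_t-\delta)+Da_t^2\big)\le\frac{9}{2DT}+|\delta|\sqrt{72Kk}+2D\delta^2k.$$

> **Algorithm 1 (Chained HPF).** In round $t$, for the segments $S\ni v_t$ from the leaf to the root:
>
> 1. Let $b_t$ be the base vector of $S$ and $a_{U,t}$ its corrections. Compute $\tilde y_t=x_t^{\mathsf T}(b_t+\sum_Ua_{U,t})$, summing over the proper descendants $U\ni v_t$ of $S$. Let $y_t^S$ be $\tilde y_t$ clipped to $[-1,1]$.
> 2. At a leaf set $h_t^S=y_t^S$. Otherwise obtain $h_t^S$ by mixing $y_t^S$ with the output of the child containing $v_t$, using exponential weights with rate $\eta$ and prior $(\frac12,\frac12)$.
>
> Forecast the output of the root and observe $\ell_t$. Then, for the same segments:
>
> 3. Update the mixing weights. Set $g_t=\ell_t'(y_t^S)$ if $\ell_t'(y_t^S)(\tilde y_t-y_t^S)\ge0$, and $g_t=0$ otherwise.
> 4. Give FTAL the loss $s_t(b)=g_tx_t^{\mathsf T}(b-b_t)+\frac\beta2\big(g_tx_t^{\mathsf T}(b-b_t)\big)^2$.
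> 5. For each $U$ from step 1 and each coordinate $i$, give the correction learner $\gamma_t=g_tx_{t,i}$.

The treatment of clipping in step 3 follows the reductions of [7]. A round takes $D+1$ FTAL steps and $O(nD^2\log2T)$ further operations.

### 3.2 Analysis

Fix a field $w$ and values $\theta$ that attain its cost in the binary hierarchy. Let $\delta_U:=\theta_U-\theta_{U^+}$ and $\xi_U:=\|\delta_U\|\sqrt{\mu(U)}$.

**Lemma 2 (Segment Loss).** On the rounds with $v_t\in S$, the regret of the forecasts $y_t^S$ against $w$ is at most

$$O\Big(\frac n\eta\log2T\Big)+\sum_U\big(\sqrt{72nK}\,\xi_U+3D\xi_U^2\big),$$

where $U$ ranges over the proper descendants of $S$.

*Proof.* Let $y_t^*:=w(v_t)^{\mathsf T}x_t$ and

$$X_t:=g_tx_t^{\mathsf T}(b_t-\theta_S),\qquad Y_t:=g_tx_t^{\mathsf T}\sum_{U\ni v_t}(a_{U,t}-\delta_U).$$

Then $|X_t|\le2$ and $X_t+Y_t=g_t(\tilde y_t-y_t^*)$. We claim

$$\ell_t(y_t^S)-\ell_t(y_t^*)\le\big(X_t-\tfrac\beta2X_t^2\big)+\big(Y_t+\beta Y_t^2\big).\tag{3}$$

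Let $z:=\ell_t'(y_t^S)(y_t^S-y_t^*)\le2$.

*Case 1: The test in step 3 fails.* Then $y_t^S=\pm1$, and $y_t^S-y_t^*$ is zero or has the sign of $\tilde y_t-y_t^S$. So $z\le0$, while the right side of (3) is zero.

*Case 2: The test succeeds.* Then $z\le X_t+Y_t$. If $X_t+Y_t\le1/(2\beta)$, we use (1), the monotonicity of $z-\beta z^2$ on this range, and $(X+Y)^2\ge X^2/2-Y^2$. Otherwise the right side of (3) is at least $4-2\beta\ge z$.

The first bracket in (3) equals $s_t(b_t)-s_t(\theta_S)$. On $\mathbb B$ the losses $s_t$ are $\frac\beta2$-exp-concave with gradients of norm at most 2. So these brackets sum to $O(\frac n\eta\log2T)$.

For the second bracket, Cauchy–Schwarz and $2\beta\le1$ give

$$\beta Y_t^2\le D\sum_{U\ni v_t}(\|a_{U,t}\|^2+\|\delta_U\|^2).$$

Now apply Lemma 1 to each coordinate of each visited $U$. At most $DT$ descendants are visited, so the constant terms sum to at most $9n/2$. Using $\sum_i|\delta_{U,i}|\le\sqrt n\|\delta_U\|$ ends the proof. ∎

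**Theorem 1 (Total Loss).** On a hierarchy of depth $J$, Algorithm 1 satisfies, for every sequence and every field $w$,

$$\mathrm{Reg}(w)\le O\Big(\frac n\eta(J+\log N)\log2T\Big)\cdot\big(1+c(\mathcal H,w)\big).$$

*Proof.* Let $\mathcal B:=\{U:\xi_U>1\}$ and let $\mathcal A$ be the set of proper ancestors of members of $\mathcal B$. Let $\mathcal P$ be the set of topmost segments outside $\mathcal A$. Then $\mathcal P$ partitions $V$, and no member of $\mathcal P$ has a proper descendant in $\mathcal B$. Also $|\mathcal A|\le D|\mathcal B|$ and $|\mathcal P|\le|\mathcal A|+1$.

The total loss of $h^S$ exceeds that of $y^S$ by at most $(\log2)/\eta$. It also exceeds the summed losses of the children's outputs by at most $(\log2)/\eta$. As in [17, Lemma 2], we use the second bound on $\mathcal A$ and the first on $\mathcal P$. Lemma 2 then gives

$$\mathrm{Reg}(w)\le(|\mathcal A|+|\mathcal P|)\frac{\log2}\eta+|\mathcal P|\,O\Big(\frac n\eta\log2T\Big)+\big(\sqrt{72nK}+3D\big)\sum_{U\notin\mathcal B}\xi_U .$$

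The claim follows from $|\mathcal B|+\sum_{U\notin\mathcal B}\xi_U\le c(\mathcal H,w)$. ∎

## 4 Choosing the Hierarchy for a Known Design

**Overview.** We show that the packing number bounds the regret from below. For a single metric we then build a hierarchy whose cost is certified by packings. Since $\hat c$ is concave in the metric, a game extends this to a whole family.

### 4.1 A Single Metric

**Lemma 3 (Lower Bound).** For every $v_{1:T}$ with design $\mu$ we have $R^*(\{\rho\},v_{1:T})\ge\Pi(\rho,\mu)/9$.

*Proof.* Take a family as in Definition 3. Scale each $\psi_i$ down until $\|\psi_i\|_\mu\le1$, which leaves the sum in Definition 3 unchanged. As in [21], let the outcomes be independent uniform signs. Every forecaster has expected loss at least $T/4$.

Let $\sigma_i$ be the sign of $\sum_to_t\psi_i(v_t)$ and let $f:=\frac12\sum_i\sigma_i\psi_i$. At most two terms change between two locations, so $f$ is 1-Lipschitz. The expected regret against $f$ is at least

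$$\frac14\mathbb E\sum_t\big(2o_tf(v_t)-f(v_t)^2\big)\overset{(a)}=\frac14\sum_i\Big(\mathbb E\Big|\sum_to_t\psi_i(v_t)\Big|-\frac{\|\psi_i\|_\mu^2}4\Big)\overset{(b)}\ge\frac19\sum_i\|\psi_i\|_\mu,$$

where we used (a) disjoint supports and (b) Khintchine's inequality $\mathbb E|\sum_to_tz_t|\ge\|z\|/\sqrt2$ [23]. ∎

From now on let $q:=1+\lfloor\log_2N\rfloor$.

**Lemma 4 (Ball Growing).** Let $\rho$ be a pseudometric, $r_0>0$ and $r_j:=(4q)^jr_0$. Let $J\ge1$ be such that $r_J$ is at least the diameter of $\rho$. In polynomial time we can build an anchored hierarchy with levels $0$ (leaves) to $J$ (root) such that:

1. $\rho(u_S,u_{S^+})\le4q^2r_j$ for every $S$ on level $j<J$.
2. Each level $1\le j<J$ splits into at most $q$ *colours*, and distinct segments of one colour have distance at least $r_j/2$.

*Proof.* We build level $j<J$ from the anchors of level $j-1$ in phases, one per colour. A phase starts with a pool of all unassigned anchors and repeats the following until the pool is empty.

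Pick $u$ in the pool and let $B_i$ be the pool members within distance $ir_j$ of $u$. Take the least $i\ge0$ with $|B_{i+1}|\le2|B_i|$. Since $2^q>N$, we have $i\le q-1$. Merge the segments anchored in $B_i$ into a new segment with anchor $u$. Remove all of $B_{i+1}$ from the pool.

Each phase assigns at least half of its pool, so $q$ phases suffice. By induction every point of a level-$j$ segment is within $(q-1)r_j+qr_{j-1}\le qr_j$ of its anchor. Old anchors that go to different segments in one phase are more than $r_j$ apart. So these segments are at least $r_j-2qr_{j-1}=r_j/2$ apart.

Finally, merge level $J-1$ into the root and give it any anchor. In all cases the anchor of a level-$j$ segment is within $qr_{j+1}=4q^2r_j$ of its parent's anchor. ∎

For $S$ on level $j$ define the *bump*

$$\varphi_S(v):=\big(1-4\rho(v,S)/r_j\big)_+.\tag{4}$$

It equals 1 on $S$ and is $(4/r_j)$-Lipschitz. Bumps of one colour on one level have disjoint supports.

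**Lemma 5 (Cost and Packing).** For every pseudometric $\rho\le2$ there is an anchored hierarchy of depth at most $L$ with $\hat c(\mathcal H,\rho)\le16L^4\,\Pi(\rho,\mu)$.

*Proof.* Use Lemma 4 with $r_0=1/T$ and the least $J$ with $r_J\ge2$. Then $q,J\le L$. The leaves contribute at most $4q^2\sum_v\sqrt{\mu(v)}/T\le4q^2$.

On a level $1\le j<J$ let $\psi_S:=r_j\varphi_S/4$. This function is 1-Lipschitz, has values in $[0,1]$, and satisfies

$$\rho(u_S,u_{S^+})\sqrt{\mu(S)}\le16q^2\|\psi_S\|_\mu.$$

So each colour contributes at most $16q^2\Pi(\rho,\mu)$. There are at most $q(J-1)$ colours, and $\Pi\ge1$. ∎

### 4.2 A Family of Metrics

**Theorem 2 (Optimal Hierarchies).** For every metric family $\mathcal M$ and design $\mu$ there is a list of hierarchies of depth at most $L$ with the following property. Draw $\mathcal H$ uniformly from the list and run Algorithm 1. Then, for every sequence with design $\mu$ and every $w\in\mathcal F(\mathcal M)$,

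$$\mathbb E\,\mathrm{Reg}(w)\le O(nL^6/\eta)\cdot\Pi(\mathcal M,\mu).$$

Moreover, for every $v_{1:T}$ with design $\mu$,

$$\tfrac19\Pi(\mathcal M,\mu)\le\sup_{\rho\in\mathcal M}R^*(\{\rho\},v_{1:T})\le R^*(\mathcal M,v_{1:T})\le O(L^6)\cdot\Pi(\mathcal M,\mu).\tag{5}$$

The list can be computed with $\mathrm{poly}(N,T)$ arithmetic operations and Euclidean projections onto $\mathcal M$.

*Proof.* For an anchored hierarchy of depth at most $L$, the map $\rho\mapsto\hat c(\mathcal H,\rho)$ is concave on $\mathbb R^{V\times V}$. Its Lipschitz constant is at most $\sum_{S\ne\text{root}}\sqrt{\mu(S)}\le LT$. The diameter of $\mathcal M$ is at most $2N$.

Run projected online supergradient ascent on $\mathcal M$ for $M:=(2NLT)^2$ steps. In step $i$ it proposes $\rho_i$. We answer with the hierarchy $\mathcal H_i$ that Lemma 5 gives for $\rho_i$, and reveal the gain function $\hat c(\mathcal H_i,\cdot)$. With the usual constant step size, the regret of gradient ascent is at most diameter times Lipschitz constant times $\sqrt M$ [25], which is at most $M$. So for every $\rho\in\mathcal M$,

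$$\frac1M\sum_i\hat c(\mathcal H_i,\rho)\le1+\frac1M\sum_i\hat c(\mathcal H_i,\rho_i)\le17L^4\,\Pi(\mathcal M,\mu).\tag{6}$$

The regret bound follows from (6), (2) and Theorem 1. It gives the last inequality of (5). The first is Lemma 3, and the second holds by inclusion. ∎

By (5), learning the metric along with the competitor is barely harder than being told the worst metric of the family. For fixed $n$ and $\eta$, a single random hierarchy with local learning is optimal up to logarithmic factors.

Three further consequences are immediate.

- *The size of the space does not matter.* We may restrict $V$ to the visited locations, so that $L=O(\log2T)$. This does not change $R^*$, because scalar Lipschitz functions extend.
- *The design need only be known approximately.* The cost is monotone in $\mu$, and $\Pi(\mathcal M,k\mu)\le\sqrt k\,\Pi(\mathcal M,\mu)$ for $k\ge1$.
- *Randomness can be removed.* By convexity of the losses, averaging the forecasts over the whole list gives the same bound deterministically, in polynomial time per round.

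### 4.3 A Converse

Let $\mathcal G$ be any compact convex class of functions $V\to[-1,1]$ with $\mathcal G=-\mathcal G$. Let $\mathcal M_{\mathcal G}$ be the convex hull of $\{\rho_f:f\in\mathcal G\}$. Then $\mathcal F(\mathcal M_{\mathcal G})$ is the smallest first-order class containing $\mathcal G$, its *first-order hull*. The best guarantee that Theorem 1 can give for $\mathcal G$ is governed by

$$\Gamma(\mathcal G,\mu):=\inf\ \sup_{f\in\mathcal G}\ \mathbb E\,[1+c(\mathcal H,f)],$$

where the infimum is over all distributions on hierarchies of depth at most $L$.

**Theorem 3 (Converse).** $\Gamma(\mathcal G,\mu)$ and $\Pi(\mathcal M_{\mathcal G},\mu)$ agree up to a factor $O(L^4)$.

*Proof.* The bound $\Gamma\le O(L^4)\Pi$ follows from (6) and (2). For the other direction take a distribution that attains $\Gamma$ and make its hierarchies binary, with depth $D\le2L$.

*Step 1: Random anchors.* Draw $u_S$ from $S$ with probability proportional to $\mu$, and arbitrarily if $\mu(S)=0$. Fix $f\in\mathcal G$ and take $\theta,\delta,\xi$ as in Section 3.2. Let

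$$e_S:=\mathbb E\min\{1,|f(u_S)-\theta_S|\sqrt{\mu(S)}\}.$$

The difference $f(u_S)-\theta_S$ is the sum of $\delta_U$ over the proper descendants $U\ni u_S$ of $S$. For $\mu(S)>0$ this gives

$$e_S\le\sum_U\frac{\mu(U)}{\mu(S)}\min\{1,|\delta_U|\sqrt{\mu(S)}\}\le\sum_U\min\{1,\xi_U\}.$$

Hence $\sum_Se_S\le D\,c(\mathcal H,f)$. The term of $S$ in $\hat c(\mathcal H,\rho_f)$ has expectation at most $\min\{1,\xi_S\}+e_S+e_{S^+}$. Each segment has at most two children, so averaging over hierarchy and anchors gives

$$\mathbb E\,\hat c(\mathcal H,\rho_f)\le(1+3D)\,\Gamma\qquad\text{for all }f\in\mathcal G.\tag{7}$$

*Step 2: From functions to the hull.* Write $\rho\in\mathcal M_{\mathcal G}$ as $\mathbb E\rho_f$ for a random $f\in\mathcal G$. With independent copies $f_i$ and independent uniform signs $\epsilon_i$, let

$$\bar f_k:=\frac1k\sum_{i\le k}\epsilon_if_i\in\mathcal G.$$

Fix an anchored hierarchy and a segment $S$. Let $X:=(f(u_S)-f(u_{S^+}))\sqrt{\mu(S)}$, and define $\bar X_k$ likewise from $\bar f_k$. Let $k$ range over $1,2,4,\dots$ up to $2\sqrt T$, and set $p_k:=\Pr(|X|\ge k)$.

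For independent symmetric variables, Lévy's inequality states $\Pr(\max_i|Z_i|\ge s)\le2\Pr(|\sum_iZ_i|\ge s)$ [13, Proposition 2.3]. Therefore

$$\mathbb E\min\{1,|\bar X_k|\}\ge\tfrac12\big(1-(1-p_k)^k\big)\ge\tfrac14\min\{1,kp_k\}.$$

Since $|X|\le2\sqrt T$, integrating the tail gives $\mathbb E|X|\le\mathbb E\min\{1,|X|\}+\sum_kkp_k$. Thus

$$\min\{1,\mathbb E|X|\}\le5\sum_k\mathbb E\min\{1,|\bar X_k|\}.$$

The left side is the term of $S$ in $\hat c(\mathcal H,\rho)$. Summing over $S$ and using (7) gives $\mathbb E\,\hat c(\mathcal H,\rho)\le O(L^2)\Gamma$.

*Step 3.* By Lemma 3, Theorem 1 and (2), $\Pi(\rho,\mu)\le9R^*(\{\rho\},v_{1:T})\le O(L^4)\Gamma$. ∎

So, up to logarithms, Theorem 1 can give the minimax regret of $\mathcal G$ if and only if $\mathcal G$ is as hard as its first-order hull.

For example, visit each point of $\{\pm1\}^d$ once, and let $\mathcal G$ be the linear functions with coefficients of $\ell_1$-norm at most 1. Its minimax regret is polylogarithmic in $T=2^d$. The average of the coordinate metrics separates all points by at least $2/d$, so $\Pi(\mathcal M_{\mathcal G},\mu)\ge T/d$. No choice of hierarchy helps here. Such structure has to enter through the features $x_t$.

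## 5 Choosing the Hierarchy for an Unknown Design

### 5.1 General Classes

The knowledge of $\mu$ in Theorem 2 cannot be dropped, whatever the forecaster.

**Theorem 4 (The Design Matters).** For infinitely many $T$ there is a metric family $\mathcal M$ on at most $T^2$ locations with the following property. For every forecaster that is not told the design, some sequence of the scalar problem forces expected regret

$$\Omega\big(T^{1/10}/\log^3T\big)\cdot R^*(\mathcal M,v_{1:T})$$

against a member of $\mathcal F(\mathcal M)$.

*Proof.* Let $k\ge2$ and let $Q\in[k^4,2k^4]$ be prime. Set $T:=kQ$, $\alpha:=Q^{-1/2}$ and $V:=\{1,\dots,k\}\times\mathbb F_Q^2$. For $\sigma\in\{\pm1\}^k$ define the blocks

$$B_i(\sigma):=\Big\{\Big(i,z,\sum_{j<i}\sigma_jz^{j-1}\Big):z\in\mathbb F_Q\Big\}.$$

If $\sigma_{<i}\ne\sigma'_{<i}$, then $B_i(\sigma)$ and $B_i(\sigma')$ share fewer than $k$ points. Let $f_\sigma$ equal $\alpha\sigma_i$ on $B_i(\sigma)$ and zero elsewhere. Let $\mathcal M$ be the convex hull of the $\rho_{f_\sigma}$.

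*Without the design.* Use independent uniform signs as outcomes. For $i=1,\dots,k$, visit each point of $B_i(\sigma)$ once, and then let $\sigma_i$ be the sign of the sum of these $Q$ outcomes. By Khintchine's inequality the expected regret against $f_\sigma$ is at least

$$\tfrac k4\big(2\alpha\sqrt{Q/2}-\alpha^2Q\big)\ge k/10.$$

So some fixed sequence of this form forces this regret.

*With the design.* Fix $\sigma$. Order its blocks by listing first those with $\sigma_i=1$ and then the others, each group by increasing $i$.

Suppose $\sigma'$ first differs from $\sigma$ at index $j$, with $j=\infty$ if they are equal. On $B_i(\sigma)$ the function $f_{\sigma'}$ equals $\alpha\sigma_i$ for $i<j$ and $-\alpha\sigma_i$ for $i=j$. For $i>j$ it is zero, except at fewer than $k$ points where it is $\pm\alpha$. Ignoring these exceptions, its variation along our order is at most $8\alpha$. So $\rho=\rho_{f_{\sigma'}}$ satisfies

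$$\sum_B\frac1Q\sum_{u,v\in B}\rho(u,v)\le2k^2\alpha\le2,\qquad\sum_{B,B'\text{ consecutive}}\frac1{Q^2}\sum_{u\in B,v\in B'}\rho(u,v)\le10\alpha .$$

By linearity these bounds hold for all $\rho\in\mathcal M$. Hence, for $f\in\mathcal F(\mathcal M)$, the deviations of $f$ from its block means sum to at most 2 in absolute value. The block means have variation at most $10\alpha$.

On the visited locations, put a balanced binary tree above the ordered blocks and the single locations below them. Give each inner segment the mean of its leftmost block. The jumps at each depth of the binary tree sum to at most $10\alpha$. So the cost is at most

$$2+10\alpha\sqrt T\lceil\log_2k\rceil=O(\sqrt k\log k).$$

Theorem 1 gives $R^*(\mathcal M,v_{1:T})=O(\sqrt k\log^3k)$, and $k=\Theta(T^{1/5})$. ∎

### 5.2 Sobolev Classes on Graphs

**Overview.** Fix a connected simple graph on $V$ with $m$ edges and lengths $\lambda_e\in[1,\Lambda]$. In this subsection $L:=\lceil\log_2(2NT\Lambda)\rceil$. For $1\le p\le\infty$ let $\|\rho\|_p$ be the $\ell_p$-norm of the edge slopes $\rho(e)/\lambda_e$. For $C>0$ let

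$$\mathcal M_{p,C}:=\{\rho\le2:\|\rho\|_p\le C\}.$$

The cases $p=1,2,\infty$ give total variation, Laplacian energy and Lipschitz classes.

To remove the design from the game, we control the energy of the bumps (4) rather than the cost. The reweighting of edges is that of [20, 8].

**Lemma 6 (Bump Energy).** Let $1\le p<\infty$. In polynomial time we can compute a list of anchored hierarchies of depth $O(L)$ with the following properties. In each, the non-root segments fall into at most $\tau=O(L^2)$ colours. They carry functions $\varphi_S:V\to[0,1]$ that equal 1 on $S$ and have disjoint supports within a colour. With $\kappa_S:=\|\rho_{\varphi_S}\|_p^p$, a uniformly drawn member satisfies, for every pseudometric $\rho$,

$$\mathbb E\sum_S\kappa_S\,\rho(u_S,u_{S^+})^p\le6A\,\|\rho\|_p^p,\qquad A:=2\tau(16q^2)^p.$$

*Proof.* *Step 1: Given edge weights.* Let $\omega$ be a probability vector on the edges with $\omega_e\ge1/(2m)$. Give $e$ the length $d_e:=\lambda_e\omega_e^{1/p}\in[1/(2m),\Lambda]$. Apply Lemma 4 to the shortest-path metric, with $r_0=1/(2m)$ and the least $J$ with $r_J\ge N\Lambda$. Distinct leaves are at least $r_0$ apart, so they form one more colour. Let $\tau:=qJ$ and use the bumps (4).

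Let $\pi_S$ be a shortest path from $u_S$ to $u_{S^+}$. On level $j$ its length is $l_S\le4q^2r_j$. Along an edge $e$ at most two bumps per colour change, each by at most $4d_e/r_j$. Hence

$$\sum_S\kappa_Sl_S^p\le2\tau(16q^2)^p\sum_e(d_e/\lambda_e)^p=A.$$

Define the load of $e$ as

$$z_e:=\frac{d_e}{\omega_e}\sum_{S:\,e\in\pi_S}\kappa_Sl_S^{p-1}.$$

Then $\sum_e\omega_ez_e=\sum_S\kappa_Sl_S^p\le A$.

For any $\rho$ with slopes $s_e:=\rho(e)/\lambda_e$, the triangle inequality and Jensen's inequality give

$$\rho(u_S,u_{S^+})^p\le\Big(\sum_{e\in\pi_S}d_es_e\omega_e^{-1/p}\Big)^p\le l_S^{p-1}\sum_{e\in\pi_S}\frac{d_e}{\omega_e}s_e^p .$$

So $\sum_S\kappa_S\rho(u_S,u_{S^+})^p\le\sum_ez_es_e^p$. It remains to make every average load at most $6A$.

*Step 2: Reweighting.* Start with $W_e=1$ and repeat the following $M:=\lceil m\log2m\rceil$ times. Run Step 1 with

$$\omega_e=\frac12\Big(\frac{W_e}{\sum_{e'}W_{e'}}+\frac1m\Big),$$

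and multiply each $W_e$ by $\exp(z_e/(2mA))$.

In each iteration $z_e\le2mA$ and $\sum_eW_ez_e\le2A\sum_eW_e$. Since $\exp(u)\le1+2u$ on $[0,1]$, the total weight grows by a factor of at most $1+2/m$. The average load of each edge is therefore at most

$$\frac{2mA}M\Big(\log m+\frac{2M}m\Big)\le6A.\qquad∎$$

**Theorem 5 (One Forecaster per Graph).** For every connected weighted graph we can draw $O(L)$ hierarchies in polynomial time, from the graph alone, with the following property. Run Algorithm 1 on each and mix the forecasts by exponential weights with a uniform prior. Then, for every sequence, every $p\in[1,\infty]$, every $C>0$ and every $w\in\mathcal F(\mathcal M_{p,C})$,

$$\mathbb E\,\mathrm{Reg}(w)\le O(nL^6/\eta)\cdot R^*(\mathcal M_{p,C},v_{1:T}).$$

A round takes $O(L^2)$ FTAL steps and $O(nL^4)$ further operations.

*Proof.* *Step 1: One exponent.* Let $p<\infty$ and draw $\mathcal H$ from Lemma 6. Write $\Delta_S:=\rho_w(u_S,u_{S^+})$ and $\Pi:=\Pi(\mathcal M_{p,C},\mu)$, where $\mu$ is the design of the sequence.

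For a colour $\chi$ let $Z_\chi:=(\sum_{S\in\chi}\kappa_S\Delta_S^p)^{1/p}$, and for $S\in\chi$ let

$$\psi_S:=\min\Big\{1,\frac{\Delta_S\varphi_S}{1+Z_\chi/C}\Big\}.$$

These functions have disjoint supports and are 1-Lipschitz for $\rho':=\max_{S\in\chi}\rho_{\psi_S}$. Also $\|\rho'\|_p\le Z_\chi/(1+Z_\chi/C)\le C$, so $\rho'\in\mathcal M_{p,C}$. As each $\mu(S)$ is an integer, Definition 3 gives

$$\sum_{S\in\chi}\min\{1,\Delta_S\sqrt{\mu(S)}\}\le(1+Z_\chi/C)\,\Pi.$$

Therefore

$$\mathbb E\,c(\mathcal H,w)\overset{(a)}\le\Big(\tau+\frac1C\mathbb E\sum_\chi Z_\chi\Big)\Pi\overset{(b)}\le\Big(\tau+\frac{\tau^{1-1/p}}C\Big(\mathbb E\sum_\chi Z_\chi^p\Big)^{1/p}\Big)\Pi\overset{(c)}\le193\,q^2\tau\,\Pi,$$

where we used (a) inequality (2), (b) the inequalities of Hölder and Jensen, and (c) Lemma 6. Theorem 1 gives expected regret $O(nL^6/\eta)\Pi$.

*Step 2: All exponents.* Let $I:=\lceil\log_22m\rceil$ and draw one hierarchy for each exponent $p_i:=I/i$, $1\le i\le I$. For any $p\in[1,\infty]$ some $i$ has $0\le1/p_i-1/p\le1/I$. On $\mathbb R^m$ this implies $\|\cdot\|_p\le\|\cdot\|_{p_i}\le2\|\cdot\|_p$. Hence

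$$\mathcal M_{p,C}\subseteq\mathcal M_{p_i,2C}\subseteq\mathcal M_{p,2C}.$$

Halving a metric and its packing shows $\Pi(\mathcal M_{p,2C},\mu)\le2\Pi(\mathcal M_{p,C},\mu)$. Apply Step 1 with $(p_i,2C)$, add $(\log I)/\eta$ for the mixture, and use Lemma 3. ∎

For $p=2$ this forecaster matches, up to logarithmic factors, the worst-case regret of any method based on the graph's Laplacian kernel. It does so on every location sequence, without solving a linear system on the graph.

The theorem also covers shifting competitors, which [17] names as future work. Take the product of the graph with a path on $\{1,\dots,T\}$ and use $(v_t,t)$ as the location. The forecaster is then near-optimal against fields of bounded variation or energy in space and time.

## 6 Conclusion

We determined, up to logarithmic factors, the minimax regret of every first-order class on every known design. It is the packing number of the hardest single metric in the family, and local learning on one random hierarchy attains it. For other symmetric convex classes, the best cost of a hierarchy is that of the first-order hull. In general the design must be known, but for Sobolev classes on graphs it need not be.

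The results have limits. We did not optimize the exponent 6, and the bounds are optimal only up to the factor $n/\eta$. Theorem 3 concerns the cost in Definition 1, so it does not exclude algorithms that use a tree in some other way. The preprocessing in Theorem 2 is polynomial but heavy, and we have not run experiments. It remains open which metric families, beyond those of Theorem 5, allow optimal forecasting without knowledge of the design.

## A The Correction Learner

**Overview.** Up to $DT$ corrections are in use, so an unneeded one must cost almost nothing. We run exponential weights with nearly all prior mass on zero.

The experts are the constants $0$ and $\pm2^{-i}/D$ for $0\le i\le\lceil\log_22T\rceil$. The expert $0$ has prior weight $1-1/(2T)$. The others share the rest equally, so each has weight $e^{-K}$ with $K=O(\log2T)$.

The loss in step $t$ is $a\mapsto\gamma_ta+Da^2$. On $[-1/D,1/D]$ its first derivative is at most 3 in absolute value and its second derivative is $2D$. So it is $(2D/9)$-exp-concave, and we use this rate.

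*Proof of Lemma 1.* Let $G:=\sum_t\gamma_t$ and $F:=\sum_t(\gamma_ta_t+Da_t^2)$. We must bound $F-\delta G$.

*Case 1: $G^2\le72Kk$.* Comparing with the expert $0$ gives $F\le9/(2DT)$. Also $-\delta G\le|\delta|\sqrt{72Kk}$.

*Case 2: $G^2>72Kk$.* Then $1\le|G|\le k$, so $a^*:=-G/(2Dk)$ satisfies $1/(2DT)\le|a^*|\le1/(2D)$. Some expert $a$ has $a/a^*\in[\frac12,1]$, and its loss $Ga+Dka^2$ is at most $-3G^2/(16Dk)$. Hence

$$F\le-\frac{3G^2}{16Dk}+\frac{9K}{2D}\le-\frac{G^2}{8Dk}.$$

Maximizing $-G^2/(8Dk)-\delta G$ over $G$ gives $F-\delta G\le2D\delta^2k$. ∎
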